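# Maximizing Multi-Information Requires Triple Interactions

Claude

*Autonomous unpublished manuscript*

The multi-information of a system of finite units is the Kullback–Leibler distance of its state from the product distributions. Ay and Knauf showed that pair interactions approximate all global maximizers of this quantity, provided that one unit is large enough for an elementary upper bound to be attained. We investigate what happens without this proviso.

Our main result is that pair interactions can miss *every* global maximizer. This occurs in all systems with sufficiently many units of each of the sizes 2, 3 and 5, and likewise for the sizes $2,a,b$ for almost all odd $a,b$. Triple interactions always suffice, and pair interactions suffice when only two sizes occur. We also show that the published threshold for attaining the upper bound is incorrect for four or more units, and we replace it by an estimate with an error term of optimal order.

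*Keywords:* multi-information, exponential family, pair interaction, infomax principle, minimum-entropy coupling, Euclidean algorithm.

## 1. Introduction

We begin with three units that have 2, 3 and 5 configurations. We want each unit to be uniformly distributed and the joint entropy to be as small as possible. It will turn out that the array

$$
\frac1{60}\begin{pmatrix}11&0&0&\mathbf{9}&0\\ 0&\mathbf{12}&0&0&\mathbf{8}\\ \mathbf{1}&0&12&3&4\end{pmatrix}\tag{1.1}
$$

solves this problem. The row gives the ternary unit, the column gives the unit with five configurations, and the binary unit records whether the entry is bold.

On the four cells in rows 1, 3 and columns 1, 4, the binary unit is the exclusive-or of the other two. If we flip the binary unit on an equal small amount of mass in each of these cells, no pair marginal changes. Thus the requirement of maximal dependence has produced a parity constraint that pairs of units cannot detect.

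Motivated by infomax principles for neural networks, Ay [Ay] asked for natural low-dimensional models containing the maximizers of multi-information. Ay and Knauf [AK] proposed the pair-interaction model. They justified it for global maximizers when the largest unit exceeds an arithmetic threshold. Below that threshold their description of the maximizers does not apply.

We show that the least interaction order that works for all systems is three. Pair interactions fail in a strong sense: in large systems built from the sizes in (1.1), no limit of pair-interaction distributions attains the maximal *value* of multi-information. The example is typical. For almost all sizes $a,b$, pair interactions suffice for large systems with sizes $2,a,b$ if and only if $ab$ is even.

## 2. Notation

Let $V=[N]=\{1,\dots,N\}$ be the set of units. Unit $i$ has a configuration set $\Omega_i$ of *size* $n_i$, where $2\le n_1\le\dots\le n_N$. For $R\subseteq V$, let $X_R$ be the projection of $\Omega_V=\prod_i\Omega_i$ onto $\Omega_R=\prod_{i\in R}\Omega_i$. We write $p_R$ for the corresponding marginal of a distribution $p$. With $H$ denoting entropy, the multi-information is

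$$I(p)=\sum_{i=1}^N H(p_i)-H(p).$$

A *maximizer* always means a global maximizer of $I$ among all distributions on $\Omega_V$.

Let $\mathcal I^{(k)}$ be the span of the functions that depend on at most $k$ units. Let $\mathcal E_k$ be the exponential family of distributions proportional to $e^f$ with $f\in\mathcal I^{(k)}$. Thus $\mathcal E_2$ allows all pair interactions and all external fields. We use the following standard fact; see [Ra, Theorem A].

> For every $p$, exactly one element of the closure $\overline{\mathcal E_k}$ has the same marginals of order at most $k$ as $p$. It is the unique distribution of largest entropy with these marginals.

A maximizer has the *smallest* entropy among all distributions with its one-unit marginals. Hence, for a maximizer $p$ and $k\ge1$,

$$p\in\overline{\mathcal E_k}\iff\text{no other distribution has the same marginals of order at most }k.\tag{2.1}$$

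We also use repeatedly that edge weights on a forest are determined by their sums at the vertices, and are integers if these sums are. This follows by removing leaves one at a time.

## 3. Saturation of the Upper Bound for Multi-Information

Ay and Knauf proved that $I\le\sum_{i<N}\ln n_i$. We call a system *saturated* if this bound is attained. By [AK, Theorem 4.3], equality holds exactly when $X_1,\dots,X_{N-1}$ are uniformly distributed functions of $X_N$. Such a distribution is determined by its pair marginals, so it lies in $\overline{\mathcal E_2}$. This is the form in which we use [AK, Theorem 5.1].

Less is known for unsaturated systems. Matúš and Ay [MA] give a low-dimensional family containing all local maximizers in its closure, but it is not defined by an interaction order. Rauh [Ra] computed the maximum for the sizes $(2,3,3)$, and Alexandr and Hoşten [AH] developed a further general algorithm. Merkh and Montúfar [MM] characterized the maximizers through pair marginals when all sizes are equal.

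We first ask which systems are saturated. Let $\nu(n_1,\dots,n_k)$ be the least number of pieces into which a unit mass can be cut so that, for every $i$, the pieces can be collected into $n_i$ groups of equal mass. By the characterization above, a system is saturated if and only if $n_N\ge\nu(n_1,\dots,n_{N-1})$.

Theorem 4.4 of [AK] asserts an inclusion–exclusion formula for $\nu$. For pairwise coprime sizes it reads $n_1+\dots+n_k-k+1$. The formula is a valid upper bound and is exact for $k\le2$. However, it gives 10 for the sizes $(3,4,5)$, whereas the nine pieces $\frac1{60}(1,2,4,5,7,8,10,11,12)$ suffice. This small case is known as a cake-cutting puzzle [OEIS]. The next theorem shows that the formula is wrong even to leading order for every $k\ge3$.

**Theorem 3.1.** *Let $k\ge3$, $\ell=k-1$ and $n_1\le\dots\le n_k$. Then*

$$n_k+n_{k-1}-\gcd(n_{k-1},n_k)\ \le\ \nu(n_1,\dots,n_k)\ \le\ n_k+n_{k-1}+2\ell\,\big\lceil n_{k-1}^{1/\ell}\big\rceil^{\ell-1}.$$

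*The order of the last term is optimal: for fixed $k$ and $n\to\infty$,*

$$\nu(n-\ell,\dots,n-1,n)=2n+\Theta\big(n^{1-1/\ell}\big).$$

For a fixed number of pairwise coprime sizes, the threshold is therefore asymptotically the sum of the two largest. The case of three consecutive sizes has been asked on MathOverflow as the problem of dividing a cake between $n-1$, $n$ or $n+1$ guests. Its answer is $2n+\Theta(\sqrt n)$.

Saturation is a strong restriction. For instance, if the largest size occurs twice, it forces every other size to divide the largest. Our main result concerns systems in which all sizes occur many times.

**Informal Version of Theorem 5.2.** *If a large system consists of binary units and units of two odd sizes, then for almost every choice of these sizes, pair interactions cannot generate maximal multi-information.*

## 4. The Structure of Global Maximizers without Saturation

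### 4.1 General Structure

Repeated units can be replaced by weights.

**Lemma 4.1.** *Partition $V$ into classes of units of equal size. Let $R$ contain one unit from each class, and let $m_i$ be the cardinality of the class of $i\in R$. If $p$ is a maximizer, then units in the same class have equal entropy, $X_R$ is injective on $\operatorname{supp}p$, and $p_R$ maximizes*

$$F(q)=\sum_{i\in R}m_iH(q_i)-H(q)$$

*among the distributions on $\Omega_R$. Moreover, $F(p_R)=I(p)$.*

Let $\mathcal N$ be a finite set of sizes. A *coupling* for $\mathcal N$ is a distribution on $\prod_{n\in\mathcal N}[n]$ with uniform marginals. It is *optimal* if it has the least possible entropy, which we denote by $H_*(\mathcal N)$. Minimum-entropy couplings with general marginals are studied in [KSS, CGV, KDVH].

A system has *type* $(\mathcal N,m)$ if all its sizes belong to $\mathcal N$ and each element of $\mathcal N$ occurs at least $m$ times. The multiplicities need not be comparable. The following theorem describes the maximizers of large systems, including their exact supports.

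**Theorem 4.2.** *For every $\mathcal N$ and $\varepsilon>0$ there is an $m$ with the following property. Let $p$ be a maximizer of a system of type $(\mathcal N,m)$, and let $R$ contain one unit of each size. Then there is a distribution $p^*$ on $\Omega_V$ such that*

1. *$\operatorname{supp}p^*=\operatorname{supp}p$ and $\|p-p^*\|_1\le\varepsilon$;*
2. *all $N$ one-unit marginals of $p^*$ are uniform;*
3. *$p^*_R$ is an optimal coupling for $\mathcal N$.*

*Furthermore, $\big|I(p)-\sum_i\ln n_i+H_*(\mathcal N)\big|\le\varepsilon$.*

### 4.2 The Case of Two Sizes

Let $a<b$ and $g=\gcd(a,b)$. Put $r_0=b/g$, $r_1=a/g$ and $L=gr_0r_1=\operatorname{lcm}(a,b)$. The Euclidean algorithm gives

$$r_{j-1}=c_jr_j+r_{j+1}\quad(1\le j\le d),\qquad r_d=1,\quad r_{d+1}=0.$$

A *table* is a nonnegative $a\times b$ matrix with row sums $r_0$ and column sums $r_1$. We regard it as a weighted bipartite graph on the rows and columns. For any array $T$, let $\Phi(T)$ be the sum of $x\ln x$ over its entries $x$. If $T$ has total mass $L$, then $H(T/L)=\ln L-\Phi(T)/L$.

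We construct weighted trees $E_d,\dots,E_1$. The tree $E_j$ has $r_j$ *large* vertices, of weight sum $r_{j-1}$, on one side, and $r_{j-1}$ *small* vertices, of weight sum $r_j$, on the other. The tree $E_d$ is a star with $r_{d-1}\ge2$ edges of weight 1. To obtain $E_j$ from $E_{j+1}$, attach $c_j$ new leaves to every small vertex by edges of weight $r_j$. The old small vertices become the large vertices of $E_j$.

The *Euclidean table* $E$ consists of $g$ disjoint copies of $E_1$. It has $gc_jr_j$ entries equal to $r_j$. These are the weights produced by the greedy rule studied in [KDVH]. By induction, $E$ contains a path with successive weights

$$r_1,r_2,\dots,r_d,r_d,\dots,r_2,r_1.\tag{4.1}$$

For a table $T$ and $\tau\ge0$, put

$$\Delta_T(\tau)=\sum_{y,z}(E_{yz}-\tau)^+-\sum_{y,z}(T_{yz}-\tau)^+.$$

The following majorization statement allows us to control nearly optimal tables.

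**Lemma 4.3.** *For every table $T$ we have $\Delta_T\ge0$ and*

$$\Phi(E)-\Phi(T)=\int_0^\infty\Delta_T(\tau)\,\frac{d\tau}{\tau}.$$

*In particular, $E/L$ is an optimal coupling for $\{a,b\}$.*

### 4.3 The Case of the Sizes $2,a,b$

Now let $3\le a<b$ be odd. A uniform binary unit requires a set of mass $L/2$, which is not an integer. One can create the missing half by splitting an entry of an integer table, at a cost of at least $\ln2$ in $\Phi$. One can also shift the mass $1/(2h)$ around a cycle of length $2h$ and let the binary unit collect the $h$ increments. The second method is usually cheaper.

We call a coupling $w$ for $\{2,a,b\}$ *twisted* if, for some $h\ge2$, there are disjoint sets $S^+,S^-$ of $h$ atoms each such that

$$Lw\equiv\pm\frac1{2h}\pmod 1\ \text{ on }S^\pm,\qquad Lw\in\mathbb Z\ \text{ elsewhere},$$

and these $2h$ atoms have distinct projections to $[a]\times[b]$. The coupling (1.1) is twisted with $h=2$.

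We call the odd pair $(a,b)$ *regular* if $d\ge4$ and

$$6d\,r_1\le4^d,\qquad r_j-r_{j+1}\ge20\sqrt{r_1}\quad(j=1,2,3,4).\tag{4.2}$$

**Theorem 4.4.** *If $(a,b)=(3,5)$ or $(a,b)$ is regular, then every optimal coupling for $\{2,a,b\}$ is twisted. Every optimal coupling for $\{2,3,5\}$ has the same eight weights as (1.1).*

**Lemma 4.5.** *Among the odd pairs $3\le a<b\le x$, the proportion of regular pairs tends to 1 as $x\to\infty$.*

## 5. Necessity of Third-Order Interaction for the Maximization of Multi-Information

We first state the positive results.

**Theorem 5.1.**

1. *In every system, all maximizers lie in $\overline{\mathcal E_3}$.*
2. *Suppose that at most two distinct sizes remain after a suitable unit is deleted. Then all maximizers lie in $\overline{\mathcal E_2}$. In particular, this holds for all systems of three units.*

Our main result shows that the order in part 1 cannot be lowered and that the number of sizes in part 2 cannot be raised.

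**Theorem 5.2.** *Let $3\le a<b$. There is an $m$ such that the following holds for every system of type $(\{2,a,b\},m)$.*

1. *If $ab$ is even, then all maximizers lie in $\overline{\mathcal E_2}$.*
2. *If $(a,b)=(3,5)$, or if $(a,b)$ is a regular odd pair, then no maximizer lies in $\overline{\mathcal E_2}$. Consequently,*
$$\sup_{p\in\mathcal E_2}I(p)\ <\ \sup_{p\in\mathcal E_3}I(p)=\max I.$$

By Lemma 4.5, the two cases together cover a set of pairs $(a,b)$ of density one.

**Remarks 5.3.**

1. Every sufficiently large pair of consecutive Fibonacci numbers that are both odd is regular.
2. The number $m$ comes from a compactness argument. We estimate neither $m$ nor the gap in part 2, and we do not classify the remaining odd pairs.
3. Theorem 5.1 of [AK] is stated for *pure* pair interactions, without external fields. Our negative result applies to that smaller family as well. For unequal sizes, fields may be needed even in saturated systems. For the sizes $(2,3)$, every pure pair-interaction distribution satisfies $p(2,2)^2p(2,3)^2=p(1,1)^3p(2,1)$. The maximizer $\frac12\delta_{(1,1)}+\frac14\delta_{(2,2)}+\frac14\delta_{(2,3)}$ violates this identity.

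## 6. Proofs

### Proof of Theorem 3.1

*The lower bound* is the argument of [AK] for two sizes. The pieces are the edges of a bipartite multigraph on the $n_{k-1}+n_k$ groups of the last two groupings. The mass of a component is a multiple of both $1/n_{k-1}$ and $1/n_k$. So there are at most $\gcd(n_{k-1},n_k)$ components, and the bound follows.

*The upper bound.* Scale the total mass to $n=n_k$ and divide it into $n$ blocks of mass 1. For $i\le\ell$ we need groups of mass $\lambda_i=n/n_i\ge1$.

Put $B=\lceil n_{k-1}^{1/\ell}\rceil$ and $J=B^{\ell-1}$. Let $G$ consist of the first $n_{k-1}$ points of $\{0,\dots,B-1\}^\ell$ in lexicographic order. In each coordinate direction, at most $J$ lines meet $G$, and each meets it in an interval. Assign a separate block to every $x\in G$. Cut it into a *head*, whose mass $t(x)$ is the fractional part of $\sum_ix_i\lambda_i$, and a *tail* of mass $1-t(x)$. There are now at most $n_k+n_{k-1}$ pieces.

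Fix $i\le\ell$. We produce the $i$-th grouping with fewer than $2J$ further cuts. If $n_i\le2J$, line up the pieces and cut at the multiples of $\lambda_i$.

Otherwise, note that $G$ contains at least $n_{k-1}-J$ pairs $(x,x+e_i)$. Choose $n_i-2J$ of them by running through the lines one after another. The chosen pairs form at most $J$ runs. For each pair, the tail of $x$ and the head of $x+e_i$ have total mass $\lambda_i-j(x)$, where

$$j(x)=\lfloor t(x)+\lambda_i\rfloor-1\ge0.$$

Complete them to a group by $j(x)$ entire blocks lying on no run.

There are enough blocks for this. Only the first head and the last tail of each run stay unused, so the number of blocks on runs plus $\sum j(x)$ is at most $(n_i-2J)\lambda_i+2J\le n$. The remaining pieces have mass $2J\lambda_i$, and $2J-1$ cuts divide them into the missing groups. Further cuts never destroy a grouping, so the upper bound follows.

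*Optimality.* We use the averaging argument for isoperimetry in groups [CS]. Scale the total mass to $n$ and put $\lambda_i=n/(n-i)$ for $0\le i\le\ell$. Consider a solution with $M=2n+\rho$ pieces. We know that $\rho\ge-2$, and we may assume $M\le3n$. Put $Z=\rho+2\ell$, and let $\mu(x)$ be the number of pieces of mass $x\in\mathbb R$.

No piece exceeds 1. So for $i\ge1$, every group of mass $\lambda_i$ has at least two pieces. Since $M-2(n-i)\le Z$, at most $3Z$ pieces lie in groups of three or more. Hence

$$\|\mu-\mu(\lambda_i-\cdot)\|_1\le6Z\qquad(1\le i\le\ell).$$

In particular, $\mu(1)\le\mu(1+\lambda_2-\lambda_1)+12Z=12Z$. The grouping for $i=0$ therefore has at most $12Z$ singletons, and at most $39Z$ pieces in groups of three or more. Thus $\|\mu-\mu(1-\cdot)\|_1\le102Z$. Composing two reflections, we see that translation by $\theta_i=\lambda_i-1=i/(n-i)$ changes $\mu$ by at most $108Z$ in the $\ell^1$ norm.

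Now let $B=\lceil(6n)^{1/\ell}\rceil$. For large $n$, the sums $\theta=\sum_{i=1}^\ell x_i\theta_i$ with integers $0\le x_i<B$ are distinct. Indeed, suppose that $\sum y_i\theta_i=0$ with $|y_i|<B$. Clearing denominators shows that $n-i$ divides $y_i\,i\prod_{j\ne i}(i-j)$, where $j$ ranges over $[\ell]$. This number is $O(\sqrt n)$, so $y_i=0$.

Since $\mu$ is integer-valued,

$$\sum_\theta\sum_x\min\{\mu(x),\mu(x+\theta)\}\le\sum_\theta\sum_x\mu(x)\mu(x+\theta)\le M^2.$$

For some $\theta$, the inner sum on the left is at most $M^2/B^\ell\le M/2$. For this $\theta$,

$$M\le\|\mu-\mu(\cdot+\theta)\|_1\le108\,\ell BZ.$$

Hence $\rho\ge c\,n^{1-1/\ell}$ for large $n$, with $c>0$ depending only on $k$. $\square$

### Proof of Lemma 4.1

Given $q$ on $\Omega_R$, let every unit copy the representative of its class. The resulting distribution has multi-information $F(q)$, so $\max F\le\max I$.

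If each representative has the largest entropy in its class under $p$, then $I(p)\le F(p_R)$, because $H(p_R)\le H(p)$. Equality must hold. Hence the entropies are constant on classes, and the argument applies to every choice of $R$. Equality also gives $H(p_R)=H(p)$, which is the asserted injectivity. $\square$

### Proof of Theorem 4.2

Take any sequence of systems of type $(\mathcal N,m)$ with $m\to\infty$, together with maximizers $p$ and sets $R$. It suffices to prove the assertions eventually along a subsequence. We suppress the sequence index, index $R$ by $\mathcal N$, and put $q=p_R$.

By Lemma 4.1, comparison with an optimal coupling gives

$$0\le\sum_{n\in\mathcal N}m_n\big(\ln n-H(q_n)\big)\le H_*(\mathcal N)-H(q).\tag{6.1}$$

Pass to a subsequence with $q\to w$. By (6.1), $w$ has uniform marginals and $H(w)\le H_*(\mathcal N)$. So $w$ is optimal and all terms in (6.1) tend to zero. This proves the statement about $I(p)$.

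Let $\delta$ be the mass of $q$ outside $\operatorname{supp}w$. We show that eventually $\delta=0$. We may assume that the set of pairs $(n,x)$ with $q_n(x)\ge1/n$ is constant along the sequence. Let $K$ be the cone of signed measures $v$ such that

- $v$ has total mass zero and is nonnegative outside $\operatorname{supp}w$;
- $v_n(x)\ge0$ for these pairs $(n,x)$, and $v_n(x)\le0$ for all other pairs.

This is a fixed polyhedral cone containing $q-w$. Write $q-w$ as a nonnegative combination of a fixed finite set of generators. Let $v$ be the sum of the terms whose generators have positive mass outside $\operatorname{supp}w$. Then $\|v\|_1=O(\delta)$. The measure $q'=q-v$ vanishes outside $\operatorname{supp}w$ and tends to $w$, so eventually it is a probability distribution.

Both $q'-w$ and $q-q'$ belong to $K$. Hence each $q'_n(x)$ lies between $1/n$ and $q_n(x)$. We have

$$\ln n-H(q_n)=\frac1n\sum_x\psi\big(nq_n(x)\big),\qquad\psi(t)=t\ln t-t+1,$$

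and $\psi$ decreases on $[0,1]$ and increases on $[1,\infty)$. Therefore $H(q'_n)\ge H(q_n)$ for every $n$.

The atoms outside $\operatorname{supp}w$ contribute at least $\delta\ln(1/\delta)$ to $H(q)$. The other atoms are bounded away from zero. Thus

$$H(q')\le H(q)-\delta\ln(1/\delta)+O(\delta).$$

Since $\delta\to0$ and $q$ maximizes $F$, eventually $\delta=0$ and $\operatorname{supp}q=\operatorname{supp}w$.

Now $X_R$ is a bijection from $\operatorname{supp}p$ to $\operatorname{supp}w$. Let $p^*$ correspond to $w$ under this bijection. Assertions 1 and 3 follow.

On the support, each unit has the form $X_i=\pi_i(X_R)$, where $\pi_i$ belongs to the fixed finite set of maps $\operatorname{supp}w\to[n]$, $n\in\mathcal N$. By Lemma 4.1, the image of $q$ under $\pi_i$ has entropy $H(q_{n_i})$, whose distance from $\ln n_i$ tends to zero uniformly in $i$. So eventually only maps sending $w$ to the uniform distribution occur. This proves assertion 2. $\square$

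### Proof of Lemma 4.3

The integral formula follows from the equality of the total masses and the identity

$$x\ln x=x+\int_0^\infty\big((x-\tau)^+-x\,\mathbf 1_{\tau<1}\big)\frac{d\tau}\tau.$$

For $\tau\ge r_1$ we have $\Delta_T(\tau)=0$. Let $r_{j+1}\le\tau\le r_j$ with $1\le j\le d$. Telescoping $c_ir_i=r_{i-1}-r_{i+1}$ gives

$$\sum(E_{yz}-\tau)^+=L-\tau(a+b)+g\big(\tau(r_j+r_{j+1})-r_jr_{j+1}\big).\tag{6.2}$$

Consider the graph on all rows and columns whose edges are the entries of $T$ exceeding $\tau$. A component with $\alpha$ rows and $\beta$ columns has at least $\alpha+\beta-1$ edges, of total weight at most $\min(\alpha r_0,\beta r_1)$. Consequently,

$$\sum(T_{yz}-\tau)^+\le L-\tau(a+b)+\sum_{\text{components}}\Big(\tau-\tfrac12|\alpha r_0-\beta r_1|\Big).\tag{6.3}$$

Put $u_0=(1,0)$, $u_1=(0,1)$ and $u_{i+1}=u_{i-1}+c_iu_i$. By induction, $u_j,u_{j+1}$ is a basis of $\mathbb Z^2$, the form $\alpha r_0-\beta r_1$ takes the value $(-1)^ir_i$ at $u_i$, and $r_{j+1}u_j+r_ju_{j+1}=(r_1,r_0)$.

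For each component, write $(\alpha,\beta)=\xi u_j+\eta u_{j+1}$. We claim that

$$\min(\xi r_j,\eta r_{j+1})\le\tau(\xi+\eta-1).$$

There are three cases.

- If $\eta\ge1$ and $\xi\ge1$, use $\eta r_{j+1}\le\tau\eta$.
- If $\eta\ge1$ and $\xi\le0$, use $\xi r_j\le\tau\xi$.
- If $\eta\le0$, then $\xi+\eta\ge1$, because $\alpha+\beta>0$ and the coordinate sum of $u_{j+1}$ is at least that of $u_j$. So the left side is nonpositive and the right side is nonnegative.

Since $|\alpha r_0-\beta r_1|=|\xi r_j-\eta r_{j+1}|$, the claim is equivalent to

$$\tau-\tfrac12|\alpha r_0-\beta r_1|\le\xi\big(\tau-\tfrac12r_j\big)+\eta\big(\tau-\tfrac12r_{j+1}\big).$$

Summed over the components, $\xi$ gives $gr_{j+1}$ and $\eta$ gives $gr_j$. Hence the right side of (6.3) is at most (6.2). $\square$

### Proof of Theorem 4.4

For an array $W$ of total mass $L$, we call $\Phi(E)-\Phi(W)$ its *loss*. A coupling $w$ is optimal exactly when $Lw$ has minimal loss.

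**Step 1: The cycle of an optimal coupling.** Let $w$ be optimal for $\{2,a,b\}$ and put $W=Lw$. We regard its atoms as the edges of a bipartite multigraph on the rows and columns, coloured by the binary unit. Each colour has weight $L/2\notin\mathbb Z$, so the multigraph is not a forest.

Entropy is strictly concave, so $\operatorname{supp}w$ carries no nonzero signed measure with vanishing marginals. The edge weightings with vanishing row and column sums form the cycle space, and the colours impose just one further linear condition. Hence there is exactly one cycle $C$. Let its length be $2h$, where $h=1$ means a double edge.

Let $v$ be alternately $+1$ and $-1$ on $C$, and zero elsewhere. Write $C^\pm$ for the two sign classes. The nonnegative weightings on the line $W+\mathbb Rv$ form a segment

$$W_t=T+tv,\qquad0\le t\le M.$$

Its endpoints are supported on forests, so they are integer tables and $M$ is an integer. The loss is strictly concave in $t$.

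Write $W=W_{t^*}$, and let $\sigma$ be the sum of $v$ over the first colour. Then $|\sigma|\le h$ and $\sigma t^*\in\frac12+\mathbb Z$. Therefore

$$\frac1{2h}\le t^*\le M-\frac1{2h}.\tag{6.4}$$

If $h\ge2$ and equality holds on either side, then $w$ is twisted.

If $h=1$, then $W$ arises from $T$ by splitting one entry into parts $x,y\ge\frac12$. The expression $(x+y)\ln(x+y)-x\ln x-y\ln y$ increases in both variables. Together with Lemma 4.3, this gives

$$h=1\ \Longrightarrow\ \text{the loss of }W\text{ is at least }\ln2.\tag{6.5}$$

**Step 2: The pair $(3,5)$.** A table supported on a forest is connected, since 3 and 5 are coprime. It thus has seven positive entries, all in $\{1,2,3\}$. If $x$ of them equal 3, then $8-2x$ equal 2 and $x-1$ equal 1. Every 2 shares its column with a 1, so $x\ge3$. Every row contains at most one 3, so $x=3$. Up to permutations, both endpoints of our segment are therefore

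$$\begin{pmatrix}3&0&0&2&0\\0&3&0&0&2\\0&0&3&1&1\end{pmatrix}.$$

Seen from either endpoint, $C$ consists of an empty cell and the tree path joining its row and column. Up to symmetry, there are four such cells:

| Empty cell | Weights on the path | $h$ | Loss at $t=\frac14$ |
|---|---|---|---|
| $(3,1)$ | $3,2,1$ | 2 | $0.6379\ldots$ |
| $(1,5)$ | $2,1,1$ | 2 | $0.6903\ldots$ |
| $(1,3)$ | $2,1,3$ | 2 | $0.9885\ldots$ |
| $(1,2)$ | $2,1,1,2,3$ | 3 | $0.766\ldots$ |

In the last case, $M=1$ and $t^*\in\{\frac16,\frac14,\frac12,\frac34,\frac56\}$. The values $\frac16$ and $\frac56$ require $|\sigma|=3$. One colour would then consist of $C^+$, of weight $\frac72$ or $\frac{11}2$, and a subset of the two entries 3 outside $C$. Its weight cannot be $\frac{15}2$.

Thus $t^*\in[\frac14,M-\frac14]$ in all four cases. By strict concavity and (6.5), the loss is at least the first value in the table. Equality requires the first cycle, at distance $\frac14$ from an endpoint. This is realized by (1.1), which proves the theorem for $(3,5)$.

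**Step 3: Colouring nearly optimal tables.** From now on, $(a,b)$ is regular.

*Claim. Let $T$ be an integer table of loss at most 1. Let $C$ be a cycle of length $2h\ge4$ that is the only cycle of $C\cup\operatorname{supp}T$, and let $v$ be an alternating $\pm1$ vector on $C$. If $T+v/(2h)\ge0$, then some set of entries of $T+v/(2h)$ has total weight $L/2$.*

Put $s=\sqrt{r_1}$, so that $s\ge20$, and write $\Delta=\Delta_T$. On each interval $[r_{j+1},r_j]$ with $j\ge1$, the function $\Delta$ is concave and nonnegative. By Lemma 4.3, its integral there is at most $r_j$. We need three facts about $T$.

(i) *For $j\le4$, at least $gc_jr_j-s/5$ entries of $T$ equal $r_j$.* Concavity bounds $\Delta$ on $[r_{j+1},r_j]$ by $2r_j/(r_j-r_{j+1})$. By (4.2), it follows that $\Delta\le s/10$ on $[r_5,\infty)$. The number of entries equal to $r_j$ in $E$, minus that number in $T$, is

$$\Delta(r_j-1)-2\Delta(r_j)+\Delta(r_j+1)\le s/5.$$

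(ii) *The distinct values of the entries of $T$ sum to at most $8r_1s$.* On $[r_{j+1},r_j]$, the function $\Delta$ is a nonnegative affine function plus one tent function for each entry $x$ strictly inside the interval. This tent has area

$$\tfrac12(x-r_{j+1})(r_j-x)\ge\tfrac12(r_j-r_{j+1}-1).$$

If $\kappa$ distinct values lie strictly inside, then $\kappa\le r_j-r_{j+1}-1$, and hence $\kappa^2\le2r_j$. Since $r_{j+2}\le r_j/2$, the sum in question is at most

$$\sum_{j=1}^d\big(1+\sqrt{2r_j}\big)r_j\le\frac{5\,r_1^{3/2}}{1-2^{-3/2}}\le8r_1s.$$

(iii) *Each value of $T$ occurs at most $g$ times on $C^+$ and at most $g$ times on $C^-$.* Suppose that $\kappa\ge2$ edges of one class have equal weight. Deleting them splits the component of $C$ into $\kappa$ parts. Each part meets one deleted edge at a row and one at a column. Its numbers of rows and columns therefore satisfy $\alpha r_0=\beta r_1$, so $\alpha\ge r_1$. There are $gr_1$ rows in all, and hence $\kappa\le g$.

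We take $C^+$ into the desired set. It remains to find entries outside $C$ whose sum is the integer

$$Q=\frac{L-1}2-T(C^+).$$

By (ii) and (iii), $0\le T(C^+)\le8gr_1s$. Put $A_j=\lceil c_jr_j-s\rceil$. By (i) and (iii), for each $j\le4$ at least $gA_j$ entries outside $C$ equal $r_j$.

Modulo $r_1$ we have

$$x_2r_2+x_3r_3+x_4r_4\equiv\big(x_2-c_2x_3+(1+c_2c_3)x_4\big)\,r_2.$$

Let $x_j$ range over $\{0,\dots,A_j\}$. Since $r_2\ge c_3+r_4$ and $r_4\ge20s$, we have $A_2\ge c_2c_3$. The values of the bracket therefore form an interval of integers. Its cardinality is at least

$$A_2+A_3+A_4\ge r_1+r_2-r_4-r_5-3s\ge r_1+r_4-3s\ge r_1.$$

As $r_2$ is invertible modulo $r_1$, we can choose $P=x_2r_2+x_3r_3+x_4r_4$ congruent to $Q$. Here $0\le P\le\sum_{j\ge2}c_jr_j^2=r_1r_2$.

Finally, put $x_1=(Q-P)/r_1$. We have $r_0/2-r_2\ge(r_1-r_2)/2\ge10s$, and consequently

$$0\le g\Big(\frac{r_0}2-r_2-9s\Big)\le x_1\le\frac{gr_0}2\le g(r_0-r_2-s)\le gA_1.$$

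Taking $x_j$ entries equal to $r_j$ for $j=1,\dots,4$ proves the Claim.

**Step 4: A long cycle is cheaper than a split.** Delete the last edge of the path (4.1) and join the two ends of what remains by a new edge. This creates a cycle of length $2d$. Let $v'$ be its alternating vector, with value $+1$ on the new edge, and put $t=1/(2d)$.

In $E+tv'$, the edge of weight $r_1$ loses $t$ and the new edge gains $t$. For each $j\ge2$, one edge of weight $r_j$ gains $t$ and the other loses $t$. By convexity, these last changes do not decrease $\Phi$. So the loss of $E+tv'$ is at most

$$-t\ln t+t(1+\ln r_1)=\frac{\ln(2e\,d\,r_1)}{2d}<\ln2,$$

by (4.2). By the Claim, $E+tv'$ can be coloured to give a coupling.

The optimal $W$ of Step 1 therefore has loss less than $\ln2$, and (6.5) gives $h\ge2$. Suppose that both inequalities in (6.4) are strict. By strict concavity, one endpoint of that interval has smaller loss than $W$. Reversing the segment if necessary, we may assume it is $t=1/(2h)$.

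By concavity again, $T=W_0$ has smaller loss than $W$, so the Claim applies to it. The Claim turns $W_{1/(2h)}$ into a coupling of smaller entropy than $w$, a contradiction. Hence $w$ is twisted. $\square$

### Proof of Lemma 4.5

By Dixon's theorem [Di], for each $\varepsilon>0$ all but $o(x^2)$ pairs $1\le a\le b\le x$ satisfy

$$\Big|d-\frac{12\ln2}{\pi^2}\ln b\Big|<(\ln b)^{1/2+\varepsilon}.$$

The constant is $0.842\ldots$, so $4^d\ge b^{1.1}$ for almost all pairs. Since $d=O(\ln b)$ and $r_1\le b$, the first condition in (4.2) holds for almost all odd pairs.

For the second condition, let $\rho_0=1,\rho_1=\theta,\rho_2,\dots$ be the Euclidean remainders of a real number $\theta\in(0,1)$, continued by zeros if the algorithm terminates. For $\theta=a/b$ we have $\rho_j=r_j/r_0$. At every irrational $\theta$, the functions $\rho_1,\dots,\rho_5$ are continuous and satisfy $\rho_1>\dots>\rho_5$.

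Let $U_\eta$ be the interior of the set on which $\rho_j-\rho_{j+1}>\eta$ for $j=1,\dots,4$. Its measure tends to 1 as $\eta\to0$. The ratios $a/b$ of odd pairs become equidistributed in $(0,1)$, so the lower limiting proportion with $a/b\in U_\eta$ is at least this measure.

At most $x^{3/2}$ pairs have $r_0<\sqrt x$. For all other pairs, $\eta r_0\ge20\sqrt{r_1}$ once $x$ is large. Letting $\eta\to0$ completes the proof. $\square$

### Proof of Theorem 5.1

**(1)** Let $p$ be a maximizer with support $S$. By strict concavity of entropy, $S$ carries no nonzero signed measure with vanishing one-unit marginals. Hence for each $s\in S$ there is a function $\lambda_s\in\mathcal I^{(1)}$ that equals 1 at $s$ and 0 on $S\setminus\{s\}$.

Let $p'$ have the same marginals of order at most three as $p$. The nonnegative functions $\lambda_s^2\,\mathbf 1_{X_i\ne s_i}$ belong to $\mathcal I^{(3)}$ and have mean zero under $p$, hence also under $p'$. So $\lambda_s$ vanishes on $\operatorname{supp}p'\setminus\{s\}$. It follows that $p'(s)=\mathbb E_{p'}\lambda_s=\mathbb E_p\lambda_s=p(s)$ for all $s\in S$. Thus $p'=p$, and (2.1) applies.

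**(2)** We first note a criterion.

> (F) If $(X_i,X_j)$ maps $\operatorname{supp}p$ injectively onto the edge set of a forest on $\Omega_i\sqcup\Omega_j$, then $p$ is determined by its pair marginals.

Indeed, let $p'$ have the same pair marginals. For a further unit $l$ and a configuration $x$, the numbers $p'\big((X_i,X_j)=f,\ X_l=x\big)$ are weights on the edges $f$ of the forest. Their vertex sums are pair marginals, so they agree with the corresponding weights for $p$. Thus every $X_l$ is the same function of $(X_i,X_j)$ under $p'$ as under $p$, and $p'=p$.

The case $N=2$ is trivial. For $N\ge3$, apply Lemma 4.1 with three classes, one of which consists of the deleted unit alone. Call that unit $Z$ and the other two representatives $X$ and $Y$. Their law $q$ maximizes

$$m_XH(X)+m_YH(Y)-H(X,Y\mid Z).$$

If $H(X,Y\mid Z)=0$, then all units are functions of $Z$, so $p$ is determined by its pair marginals.

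Assume now that $H(X,Y\mid Z)>0$. Regard the atoms of $q$ as edges between the values of $X$ and $Y$. Suppose that this multigraph has a cycle, possibly a double edge, with alternating vector $v$.

Along the segment of distributions $q+tv$, the conditional entropy is concave and has a minimum at the interior point $t=0$. It is therefore constant. The contribution of the fibre $\{Z=z\}$ to its second derivative at 0 is

$$\frac{(\sum v)^2}{\sum q}-\sum\frac{v^2}{q}\le0,$$

where the sums run over the atoms of that fibre. All these contributions vanish. By the equality case of the Cauchy–Schwarz inequality, $v$ is proportional to $q$ on each fibre.

At an endpoint of the segment, a whole fibre therefore disappears, while the conditional entropy is still positive. Move one atom from a fibre with several atoms to the unused value of $Z$. This strictly lowers the conditional entropy and preserves the laws of $X$ and $Y$, a contradiction. So the multigraph is a forest, and (F) and (2.1) apply. $\square$

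### Proof of Theorem 5.2

Choose $m$ according to Theorem 4.2. For a maximizer $p$, let $R$ and $p^*$ be as in that theorem, and put $w=p_R^*$. By Lemma 4.1, $X_R$ identifies the common support of $p$ and $p^*$ with that of $w$.

**(1)** If $ab$ is even, a uniform binary variable can be chosen as a function of a uniform variable of even size. Hence $H_*(\{2,a,b\})=H_*(\{a,b\})$. The projection to $[a]\times[b]$ is therefore injective on $\operatorname{supp}w$, and it maps $w$ to an optimal coupling for $\{a,b\}$. By strict concavity, this coupling is supported on a forest. Criterion (F) and (2.1) give $p\in\overline{\mathcal E_2}$.

**(2)** By Theorem 4.4, $w$ is twisted. Regard $S^+$ and $S^-$ as subsets of $\operatorname{supp}p$. For a cell $A=\{X_i=x\}$, put

$$\sigma(A)=|A\cap S^+|-|A\cap S^-|.$$

Then $|\sigma(A)|\le h$. Since all one-unit marginals of $p^*$ are uniform,

$$\frac{\sigma(A)}{2h}\equiv Lp^*(A)=\frac L{n_i}\pmod1.$$

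If $n_i\in\{a,b\}$, this forces $\sigma(A)=0$. If $n_i=2$, it forces $\sigma(A)=\pm h$. Thus every binary unit is constant on $S^+$ and takes its other value on all of $S^-$.

Write configurations as $(\beta,\gamma)$, where $\beta$ collects the binary units and $\gamma$ the others. Let $\beta^\pm$ be the common value of $\beta$ on $S^\pm$. Define the signed measures

$$\zeta=\sum_{s\in S^+}\delta_{\gamma(s)}-\sum_{s\in S^-}\delta_{\gamma(s)},\qquad u=\big(\delta_{\beta^-}-\delta_{\beta^+}\big)\otimes\zeta.$$

The $2h$ configurations $\gamma(s)$ are distinct, so $u\ne0$. The negative part of $u$ is supported on $S^+\cup S^-\subseteq\operatorname{supp}p$. Hence $p+\varepsilon u$ is a probability distribution for small $\varepsilon>0$.

Every pair marginal of $u$ vanishes. For a pair without a binary unit, this holds because the first factor has total mass zero. Any other pair contains at most one non-binary unit. There it holds because $\zeta$ has total mass zero and, by $\sigma(A)=0$, vanishing one-unit marginals.

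Thus $p+\varepsilon u$ differs from $p$ and has the same pair marginals. By (2.1), $p\notin\overline{\mathcal E_2}$. This holds for every maximizer. Since $\overline{\mathcal E_2}$ is compact and $I$ is continuous, $\sup_{\mathcal E_2}I<\max I$. The equality $\sup_{\mathcal E_3}I=\max I$ follows from Theorem 5.1. $\square$
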